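# A Halpern-type method and the intermixed method with random weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ and $U$ be nonexpansive mappings with a common fixed point in a Hilbert space. Saejung proved that the iteration $x_{n+1}=(1-\beta_n)Sx_n+\beta_nP_C(\alpha_nu+(1-\alpha_n)Ux_n)$ converges strongly if $S$ is $r$-strongly quasi-nonexpansive, $\alpha_n/(1-\beta_n)\to0$, and $\sum_n\alpha_n\beta_n=\infty$. We extend this theorem in two ways. First, it suffices that one of the two mappings satisfies the Amemiya–Ando condition (W). If $S$ is linear or the dimension is finite, this is exactly the condition on $S$ under which the theorem holds for every $U$. Second, the weights $\beta_n$ may be random, with the two parameter conditions imposed on their means $b_n$. They may be coin tosses, so that each step evaluates only one mapping. For Saejung's class of mappings, we prove convergence in mean square if $\{\alpha_n\}$ has bounded variation or $\liminf_nb_n>0$. A planar example shows that some additional assumption is needed. A logarithmic strengthening of the first parameter condition gives almost sure convergence, and it is sharp for identically distributed coin tosses and nonincreasing $\{\alpha_n\}$. We apply the results to the intermixed method for mixed variational inequalities.

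**Keywords:** Nonexpansive mapping; Halpern iteration; Random weights; Condition (W); Mixed variational inequality

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and $P_C$ is the metric projection onto $C$. Let $T:C\to C$ be nonexpansive with $\mathrm{Fix}(T)\ne\varnothing$. Then $T$ is called

- *$r$-strongly quasi-nonexpansive* ($r>0$) if $\|Tx-p\|^2\le\|x-p\|^2-r\|x-Tx\|^2$ for $x\in C$ and $p\in\mathrm{Fix}(T)$;
- *strictly quasi-nonexpansive* if $\|Tx-p\|<\|x-p\|$ for $x\in C\setminus\mathrm{Fix}(T)$ and $p\in\mathrm{Fix}(T)$.

We also use three sequential conditions. Each concerns all $p\in\mathrm{Fix}(T)$ and all bounded sequences $\{v_k\}\subset C$ with $\|v_k-p\|-\|Tv_k-p\|\to0$:

- condition (W) requires that $v_k-Tv_k\rightharpoonup0$ (see [2, 3]);
- condition (N) requires that $\|v_k-Tv_k\|\to0$;
- condition (D) requires that $\operatorname{dist}(v_k,\mathrm{Fix}(T))\to0$.

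Clearly (D) ⇒ (N) ⇒ (W) ⇒ strict quasi-nonexpansiveness. In finite dimensions all four are equivalent, by compactness. Metric projections satisfy (D), and $r$-strongly quasi-nonexpansive mappings satisfy (N).

Our starting point is the following result, from which Saejung derived his convergence theorem for the intermixed method.

**Theorem S** ([1, Theorem 3]). *Let $S,U:C\to C$ be nonexpansive with $F:=\mathrm{Fix}(S)\cap\mathrm{Fix}(U)\neq\varnothing$, and let $S$ be $r$-strongly quasi-nonexpansive. Given $u\in\mathcal H$, $x_1\in C$, and $\alpha_n,\beta_n\in[0,1]$, put*
$$x_{n+1}:=(1-\beta_n)Sx_n+\beta_nP_C\big(\alpha_nu+(1-\alpha_n)Ux_n\big).\tag{1}$$
*If $\alpha_n/(1-\beta_n)\to0$ and $\sum_n\alpha_n\beta_n=\infty$, then $x_n\to P_Fu$.*

The scheme evaluates both mappings even when one of them has a very small weight. We ask whether the weight can be replaced by a coin toss with the same mean. The proof of Theorem S does not answer this. It controls $U$ through a term with the factor $\beta_n(1-\beta_n)$, which vanishes for a coin toss. If $U$ is an isometry, there is no other term that controls $\|x_n-Ux_n\|$. We show that the answer is negative in general, but positive under each of several mild assumptions. We also weaken the hypothesis on $S$.

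For a single mapping, Halpern's iteration converges when $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, provided that $\{\alpha_n\}$ has bounded variation [4] or the mapping is averaged [5]. Deterministic schemes for two mappings, close to (1), appear in [6, 7]. Random iterations of averaged or paracontractive mappings are studied in [8, 9], and the stochastic Halpern method of [10] reduces the sampling error by minibatches. In our results $U$ may be an arbitrary nonexpansive mapping, and the variance of the weights need not tend to zero. We know of no earlier strong convergence theorem for (1) in this setting.

Three lemmas will be needed. The first is of a type familiar in stochastic approximation [11]. An *interval* is a finite set of consecutive indices.

**Lemma 1.** *Let $s_n,\gamma_n\in[0,1]$, $\sum_n\gamma_n=\infty$, and $s_{n+1}\le(1-\gamma_n)s_n+\eta_n$. Let $\Lambda\ge0$. Suppose that $\sum_{n\in J}\eta_n\le\Lambda+o(1)$ as $\min J\to\infty$, uniformly over intervals $J$ with $\sum_{n\in J}\gamma_n\le2$. Then $\limsup_ns_n\le2\Lambda$.*

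*Proof.* For large $m'$, choose $m$ with $1\le\sum_{m\le n<m'}\gamma_n\le2$. Then $m\to\infty$ as $m'\to\infty$, and
$$s_{m'}\le e^{-1}s_m+\sum_{m\le n<m'}\eta_n\prod_{n<i<m'}(1-\gamma_i).$$
The products are nondecreasing in $n$, and the last one is $1$. Hence the sum is a convex combination of the sums $\sum_{k\le n<m'}\eta_n$ with $m\le k<m'$. Thus $\limsup s_n\le e^{-1}\limsup s_n+\Lambda$. □

**Lemma 2.** *Let $N$ be a finite sum of independent Bernoulli variables, with variance $\sigma^2>0$, and let $\pi_j:=\mathbb P(N=j)$. Then $\sum_{j\in\mathbb Z}|\pi_j-\pi_{j-1}|\le2/\sigma$.*

*Proof.* The law of $N$ is log-concave and hence unimodal, so the sum equals $2\max_j\pi_j$. Since $|1-b+be^{it}|^2=1-4b(1-b)\sin^2(t/2)$, Fourier inversion gives
$$\pi_j\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\sigma^2t^2/\pi^2}\,dt\le\frac1\sigma.\qquad\square$$

**Lemma 3** (Freedman [12]). *Let $X_1,\dots,X_m$ be martingale differences with $|X_i|\le R$, whose conditional variances have sum at most $V$. Then, for $\lambda>0$,*
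$$\mathbb P\Big(\max_k\Big|\sum_{i\le k}X_i\Big|\ge\lambda\Big)\le2\exp\Big(-\frac{\lambda^2}{2(V+R\lambda)}\Big).$$

## 2 Main results

### 2.1 A Halpern-type method with random weights

Let $\{\mathcal F_n\}$ be a filtration of a probability space. We call $\{\beta_n\}$ *random weights with means $\{b_n\}$* if $\beta_n$ is $\mathcal F_{n+1}$-measurable, takes values in $[0,1]$, and satisfies $\mathbb E[\beta_n\mid\mathcal F_n]=b_n$, where $b_n\in[0,1)$ is a number. Deterministic weights are one example. Independent $\{0,1\}$-valued weights, which we call *coin tosses*, are another. Random points are strongly measurable, and their expectations are Bochner integrals.

For a deterministic sequence $\{\alpha_n\}\subset[0,1]$, put
$$\gamma_n:=\alpha_nb_n,\qquad\delta_n:=\frac{\alpha_n}{1-b_n},\qquad t_n:=\sum_{i<n}\gamma_i.$$

**Theorem 4.** *Let $S,U:C\to C$ be nonexpansive with $F:=\mathrm{Fix}(S)\cap\mathrm{Fix}(U)\ne\varnothing$. Let $u\in\mathcal H$ and $x_1\in C$, and let $\{x_n\}$ be generated by (1) with random weights. Suppose that*
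$$\lim_n\delta_n=0\quad\text{and}\quad\sum_n\gamma_n=\infty,\tag{2}$$
*and that at least one of the following holds:*

- **(H1)** *$S$ or $U$ satisfies (W), and there is $\theta>0$ such that $\mathbb E[\beta_n(1-\beta_n)\mid\mathcal F_n]\ge\theta b_n(1-b_n)$ for all $n$;*
- **(H2)** *both $S$ and $U$ satisfy (W);*
- **(H3)** *$S$ satisfies (W), and $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$;*
- **(H4)** *$S$ satisfies (N), and $\liminf_nb_n>0$;*
- **(H5)** *$S$ satisfies (D), and $\limsup_nb_n<1$.*

*Then $\mathbb E\|x_n-P_Fu\|^2\to0$. If, in addition,*
$$\lim_n\delta_n\log(2+t_n)=0,\tag{3}$$
*then $\|x_n-P_Fu\|\to0$ almost surely.*

Deterministic weights satisfy the inequality in (H1) with $\theta=1$, so Theorem S is a special case.

After a translation and a dilation, we may assume that $P_Fu=0$ and $\|u\|,\|x_1\|\le1$. Then
$$\langle u,q\rangle\le0\quad\text{for all }q\in F.$$
The set $C_1:=\{x\in C:\|x\|\le1\}$ is invariant under $S$ and $U$, and it contains every $x_n$. For $T\in\{S,U\}$, put
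$$d_T(y):=\|y\|^2-\|Ty\|^2\qquad(y\in C_1).$$
This function is $4$-Lipschitzian, takes values in $[0,1]$, and dominates $(\|y\|-\|Ty\|)^2$. We keep this normalization until Theorem 4 is proved.

Part (a) of the next lemma is the usual computation behind Baillon's ergodic theorem [13].

**Lemma 5.** *Let $T\in\{S,U\}$, and let $Y_k$ be random points of $C_1$ such that $\mathbb Ed_T(Y_k)\to0$, $\mathbb EY_k\rightharpoonup q$, and $\mathbb ETY_k\rightharpoonup q'$.*

*(a) We have $\|Tq-q'\|^2\le\|q'\|^2-\|q\|^2$. In particular, $q=q'$ implies $Tq=q$.*

*(b) If $T$ satisfies (W), then $q=q'$.*

*Proof.* (a) Expanding $\mathbb E\|TY_k-Tq\|^2\le\mathbb E\|Y_k-q\|^2$ and passing to the limit gives $\|Tq\|^2-2\langle q',Tq\rangle\le-\|q\|^2$.

(b) Fix $v\in\mathcal H$ and $\eta>0$. By (W) and the boundedness of $C_1$, there is $K$ such that $|\langle y-Ty,v\rangle|\le\eta+Kd_T(y)$ on $C_1$. Hence $|\langle q-q',v\rangle|\le\eta$. □

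The main step is a uniform mean ergodic estimate for the iteration without the anchor. Given an interval $I$ with first element $m$, and an $\mathcal F_m$-measurable random point $y_m$ of $C_1$, let
$$y_{n+1}:=(1-\beta_n)Sy_n+\beta_nUy_n\qquad(n\in I).\tag{4}$$

**Proposition 6.** *Fix $\theta>0$ and one of the five cases of Theorem 4, and let $S$ and $U$ have the properties required in that case. For each $\varepsilon>0$ there is $\kappa\in(0,1]$, independent of the probability space, the weights, $I$, and $y_m$, with the following property. Let $a_n\ge0$ $(n\in I)$ be numbers such that*
$$\sum_{n\in I}a_nb_n=1,\qquad a_n\le\kappa(1-b_n).$$
*Assume also the following on $I$:*

- *in case (H1), the inequality stated there;*
- *in case (H3), $\sum_{n,n+1\in I}|a_{n+1}-a_n|\le\kappa$;*
- *in case (H4), $b_n\ge\theta$;*
- *in case (H5), $b_n\le1-\theta$.*

*Then, almost surely,*
$$\mathbb E\Big[\sum_{n\in I}a_nb_n\langle u,Uy_n\rangle\Bigm|\mathcal F_m\Big]\le\varepsilon.$$

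*Proof.* Conditioning on an event of $\mathcal F_m$ with positive probability preserves the assumptions. It therefore suffices to bound the unconditional expectation.

Suppose that there is a sequence of counterexamples with $\kappa\to0$. We suppress its index, and all limits below are taken along it. Let $\nu$ be a random index, independent of everything else, with $\mathbb P(\nu=n)=p_n:=a_nb_n$. Put $Y:=y_\nu$, so that $\langle u,\mathbb EUY\rangle>\varepsilon$. With $w_n:=b_n(1-b_n)$, we have $p_n\le\kappa w_n$.

The expected losses $e_n:=\mathbb E\|y_n\|^2-\mathbb E\|y_{n+1}\|^2$ satisfy $\sum_{n\in I}e_n\le1$ and
$$e_n=(1-b_n)\mathbb Ed_S(y_n)+b_n\mathbb Ed_U(y_n)+\mathbb E\big[\beta_n(1-\beta_n)\|Sy_n-Uy_n\|^2\big].\tag{5}$$
In particular, $\mathbb Ed_S(Y)\le\kappa$ and $\mathbb Ed_U(Y)\le\kappa$. Passing to a subsequence, assume that
$$\mathbb EY\rightharpoonup q,\qquad\mathbb EUY\rightharpoonup q',\qquad\mathbb ESY\rightharpoonup q''.$$
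We shall prove that $q=q'=q''$. Lemma 5(a) then gives $q'\in F$, which contradicts $\langle u,q'\rangle\ge\varepsilon$.

*Cases (H1) and (H2).* Case (H2) follows from Lemma 5(b). In case (H1), that lemma gives $q=q'$ or $q=q''$. Moreover, (5) gives $\mathbb E\|SY-UY\|^2\le\kappa/\theta$, so $q'=q''$.

In the other three cases $S$ satisfies (W), so $q''=q$. It remains to show that $q'=q$.

*Case (H3).* We first show that $Sq'=q'$. Since $\|y_{n+1}-Uy_n\|=(1-\beta_n)\|Sy_n-Uy_n\|$,
$$\begin{aligned}\mathbb Ed_S(UY)&=\sum_{n\in I}a_n\mathbb E[\beta_nd_S(Uy_n)]\\&\le\sum_{n\in I}a_n\mathbb Ed_S(y_{n+1})+4\sum_{n\in I}a_n\mathbb E\big[\beta_n(1-\beta_n)\|Sy_n-Uy_n\|\big].\end{aligned}$$
In the first sum on the right, discard the last term and replace $a_n$ by $a_{n+1}$. This costs at most $2\kappa$, and the resulting sum is at most $\kappa$ by (5). The second sum is at most $\sqrt\kappa$, by the Cauchy–Schwarz inequality, (5), and $\sum a_nb_n=1$. Thus $\mathbb Ed_S(UY)\to0$. Lemma 5, applied to $S$ and $UY$ along a further subsequence, gives $Sq'=q'$.

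It follows that $\|Sy-q'\|\le\|y-q'\|$, that is, $\langle Sy-y,q'\rangle\ge-d_S(y)/2$ on $C_1$. Hence
$$b_n\mathbb E\langle Uy_n-y_n,q'\rangle\le\mathbb E\langle y_{n+1}-y_n,q'\rangle+e_n/2.$$
Multiplying by $a_n$ and summing by parts gives $\langle\mathbb EUY-\mathbb EY,q'\rangle\le3\kappa+\kappa/2$. Therefore $\langle q'-q,q'\rangle\le0$, which is equivalent to
$$\|q-q'\|^2\le\|q\|^2-\|q'\|^2.$$
The right side is nonpositive by Lemma 5(a) applied to $U$. Thus $q'=q$.

*Cases (H4) and (H5).* We compare $y_n$ with a lazy random walk along an orbit of $U$. The use of Bernoulli sums is inspired by the analysis of the Krasnosel'skiĭ–Mann iteration in [14].

Fix $L\ge1$. Call $n\in I$ *late* if $\sum_{m\le i<n}w_i\ge L$. The other indices have total $p$-mass at most $\kappa(L+1)$. For late $n$, let $J_n\subset I$ be the shortest interval ending at $n-1$ with $\sum_{i\in J_n}w_i\ge L$. This sum is at most $L+1/4$. Put $\ell_n:=\sum_{i\in J_n}e_i$. For fixed $i$, the late indices $n$ with $i\in J_n$ have total $w$-mass at most $L+1$. Consequently,
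$$\sum_{n\text{ late}}p_n\ell_n\le\kappa(L+1).\tag{6}$$

Adjoin independent uniform variables $V_i$ on $[0,1]$, independent of everything else, and put $B_i:=\mathbf 1_{\{V_i<\beta_i\}}$. Given $\mathcal F_i$ and $(V_j)_{j<i}$, the variable $B_i$ is Bernoulli with mean $b_i$. Fix a late $n$, and let $i_0:=\min J_n$. Then $y_{i_0}$ and the $B_i$ $(i\in J_n)$ are independent. Set
$$N:=\sum_{i\in J_n}B_i,\qquad Z_n:=U^Ny_{i_0}.$$
By Lemma 2,
$$\|\mathbb EZ_n-\mathbb EUZ_n\|\le2/\sqrt L.\tag{7}$$

We claim that $\mathbb E\|y_n-Z_n\|\le\omega(\ell_n)$, where the function $\omega\le2$ depends only on $S$, $\theta$, and $L$, and $\omega(t)\to0$ as $t\to0$.

Let $T_i:=U$ if $B_i=1$, and $T_i:=S$ otherwise. Put $\Delta:=\sum_{i\in J_n}\|y_{i+1}-T_iy_i\|$. Averaging over $V_i$ and using $\mathbb E[\beta_i(1-\beta_i)]\le w_i$, we obtain
$$\mathbb E\Delta=2\sum_{i\in J_n}\mathbb E\big[\beta_i(1-\beta_i)\|Sy_i-Uy_i\|\big]\le2\sqrt{(L+1)\ell_n}.$$
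Let $\eta>0$.

In case (H4), condition (N) provides $K$ such that $\|Sy-y\|\le\eta+Kd_S(y)$ on $C_1$. The nonexpansiveness of $U$ gives
$$\|y_n-Z_n\|\le\Delta+\sum_{i\in J_n}(1-B_i)\|Sy_i-y_i\|.$$
Since $1-b_i\le w_i/\theta$, the last sum has expectation at most $\eta(L+1)/\theta+K\ell_n$. This proves the claim in case (H4).

In case (H5), condition (D) provides $K$ such that $\operatorname{dist}(y,\mathrm{Fix}(S))\le\eta+Kd_S(y)$ on $C_1$. The sequence $(B_i)_{i\in J_n}$ contains at most $N+1$ maximal strings of zeros. Consider such a string starting at $i$, and compare the orbit (4) with the fixed point of $S$ nearest to $y_i$. The displacement over the string is at most $2\operatorname{dist}(y_i,\mathrm{Fix}(S))$ plus the corresponding terms of $\Delta$. Therefore
$$\|y_n-Z_n\|\le\Delta+2(N+1)\max_{i\in J_n}\operatorname{dist}(y_i,\mathrm{Fix}(S)).$$
Since $1-b_i\ge\theta$, the maximum has expectation at most $\eta+K\ell_n/\theta$, and $\mathbb EN\le(L+1)/\theta$. Splitting according to whether $N+1\le A$, we get, for every $A>0$,
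$$\mathbb E\|y_n-Z_n\|\le\mathbb E\Delta+2A\Big(\eta+\frac{K\ell_n}\theta\Big)+\frac2A\Big(1+\frac{L+1}\theta\Big).$$
Choosing first $A$ large and then $\eta$ small proves the claim in this case too.

The claim and (7) yield
$$\|\mathbb EY-\mathbb EUY\|\le2\kappa(L+1)+2\sum_{n\text{ late}}p_n\omega(\ell_n)+\frac2{\sqrt L}.$$
The middle term tends to zero by (6) and Markov's inequality. Hence $\|q-q'\|\le2/\sqrt L$. Since $L$ is arbitrary, $q=q'$. □

*Proof of Theorem 4.* Put $s_n:=\|x_n\|^2$ and $\Phi_n:=2\langle u,Ux_n\rangle-s_n+3\alpha_n$, so that $|\Phi_n|\le5$. We have
$$\|\alpha_nu+(1-\alpha_n)Ux_n\|^2\le(1-\alpha_n)s_n+2\alpha_n\langle u,Ux_n\rangle+3\alpha_n^2.$$
Thus $s_{n+1}\le s_n+\alpha_n\beta_n\Phi_n$, which we write as
$$s_{n+1}\le(1-\gamma_n)s_n+\eta_n,\qquad\eta_n:=2\gamma_n\langle u,Ux_n\rangle+3\alpha_n\gamma_n+\xi_n.\tag{8}$$
Here $\xi_n:=\alpha_n(\beta_n-b_n)\Phi_n$ is a martingale difference with
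$$|\xi_n|\le5\delta_n,\qquad\mathbb E[\xi_n^2\mid\mathcal F_n]\le25\delta_n\gamma_n.$$

Choose $n_1$ and $\theta$ so that the assumption on the weights in Proposition 6, if there is one, holds for $n\ge n_1$. Fix $\varepsilon>0$, and take the corresponding $\kappa$. Let $\bar\delta_n:=\sup_{i\ge n}\delta_i>0$. Define consecutive blocks $I_j:=\{n_j,\dots,n_{j+1}-1\}$ by taking $n_{j+1}$ minimal such that
$$\Gamma_j:=\sum_{n\in I_j}\gamma_n\ge\bar\delta_{n_j}/\kappa.$$
Then $\Gamma_j\le2\bar\delta_{n_j}/\kappa\to0$. The numbers $a_n:=\alpha_n/\Gamma_j$ satisfy $\sum_{n\in I_j}a_nb_n=1$ and $a_n\le\kappa(1-b_n)$.

In case (H3), call $I_j$ *exceptional* if $\sum_{n\in I_j}|\alpha_{n+1}-\alpha_n|>\kappa\Gamma_j$. In the other cases no block is exceptional. The sum of $\Gamma_j$ over the exceptional blocks is finite.

Put $\zeta_j:=\sum_{n\in I_j}\gamma_n\langle u,Ux_n\rangle$, so that $|\zeta_j|\le\Gamma_j$. Start (4) on $I_j$ from $y_{n_j}:=x_{n_j}$. Then
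$$\|x_{n+1}-y_{n+1}\|\le\|x_n-y_n\|+2\alpha_n\beta_n.$$
Proposition 6 therefore gives
$$\mathbb E[\zeta_j\mid\mathcal F_{n_j}]\le\varepsilon\Gamma_j+2\Gamma_j^2$$
for every block that is not exceptional.

Let $\zeta_j':=\zeta_j-\mathbb E[\zeta_j\mid\mathcal F_{n_j}]$. An interval $J$ with $\min J\ge n_1$ consists of complete blocks and at most two incomplete ones. If $\sum_{n\in J}\gamma_n\le2$, it follows that
$$\sum_{n\in J}\eta_n\le4\varepsilon+o(1)+2\sum_{I_j\subset J}\zeta_j'+\sum_{n\in J}\xi_n.\tag{9}$$
The term $o(1)$ is deterministic and uniform as $\min J\to\infty$. Taking expectations in (8) and (9) and applying Lemma 1, we get $\limsup_n\mathbb Es_n\le8\varepsilon$. This proves the first assertion.

Now assume (3). Let $m_k$ be the first index with $t_{m_k}\ge k$, and put $\tau_k:=\bar\delta_{m_k}$. Then $\tau_k\log k\to0$. The interval $Q_k:=\{m_k,\dots,m_{k+3}-1\}$ has $\gamma$-mass at most $4$. It contains every $J$ as above with $m_k\le\min J<m_{k+1}$. We apply Lemma 3 twice:

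- to the $\xi_n$ with $n\in Q_k$, taking $R=5\tau_k$ and $V=100\tau_k$;
- to the $\zeta'_j$ with $I_j\subset Q_k$, taking $R=4\tau_k/\kappa$ and $V=8\tau_k/\kappa$.

For fixed $\lambda>0$, both probability bounds are at most $2e^{-c/\tau_k}$, with $c>0$ independent of $k$. These bounds are summable. By the Borel–Cantelli lemma, almost surely the last two sums in (9) tend to zero uniformly as $\min J\to\infty$. Lemma 1 gives $\limsup_ns_n\le8\varepsilon$ almost surely. It remains to let $\varepsilon\to0$ along a sequence. □

We pass to variable anchors by the comparison argument of [15] and [1, Corollary 4].

**Corollary 7.** *Suppose that the hypotheses of Theorem 4 hold.*

*(a) Replace $u$ in (1) by uniformly bounded $\mathcal F_n$-measurable random points $u_n$. Then, for every $u\in\mathcal H$,*
$$\limsup_n\mathbb E\|x_n-P_Fu\|\le\limsup_n\mathbb E\|u_n-u\|.$$
*Under (3), the same inequality without expectations holds almost surely.*

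*(b) Let $u_n=h(x_n)$, where $h:\mathcal H\to\mathcal H$ is a contraction. Then $\{x_n\}$ converges in mean square to the unique point $z=P_Fh(z)$. Under (3), it also converges almost surely.*

*Proof.* (a) Let $\{\hat x_n\}$ be generated with the anchor $u$, the same weights, and the same initial point. Then
$$\|x_{n+1}-\hat x_{n+1}\|\le(1-\alpha_n\beta_n)\|x_n-\hat x_n\|+\alpha_n\beta_n\|u_n-u\|.$$
Taking expectations replaces $\alpha_n\beta_n$ by $\gamma_n$. For every $m$,
$$\mathbb E\prod_{n\ge m}(1-\alpha_n\beta_n)=\prod_{n\ge m}(1-\gamma_n)=0,$$
so the random products vanish almost surely. Both assertions now follow by iterating the inequality and applying Theorem 4 to $\{\hat x_n\}$.

(b) Let $k<1$ be a Lipschitz constant of $h$. Induction gives
$$\|x_n-z\|\le\max\{\|x_1-z\|,\|h(z)-z\|/(1-k)\}.$$
Apply (a) with $u=h(z)$, and use $\|u_n-u\|\le k\|x_n-z\|$. For uniformly bounded random points, convergence in mean implies convergence in mean square. □

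### 2.2 Comments and examples on the hypotheses

We first consider the hypothesis on $S$ for deterministic weights.

**Proposition 8.** *Let $S:C\to C$ be nonexpansive with a fixed point. Suppose that $\dim\mathcal H<\infty$, or that $C=\mathcal H$ and $S$ is linear. The following are equivalent:*

*(a) $S$ is strictly quasi-nonexpansive;*

*(b) $S$ satisfies (W);*

*(c) the conclusion of Theorem S holds for all $U$, $u$, $x_1$, $\{\alpha_n\}$, and $\{\beta_n\}$ admitted there.*

*Proof.* (a) ⇒ (b). This is known; we recall the linear case. We may take $p=0$. If $\{v_k\}$ is bounded and $\|v_k\|-\|Sv_k\|\to0$, then $(\mathrm{Id}-S^*S)^{1/2}v_k\to0$. Every weak cluster point $v$ therefore satisfies $\|Sv\|=\|v\|$, and hence $Sv=v$. Thus $v_k-Sv_k\rightharpoonup0$.

(b) ⇒ (c). This is case (H1) of Theorem 4.

(c) ⇒ (a). Suppose that $Sp=p$, $Sv\ne v$, and $\|Sv-p\|=\|v-p\|$. Let $R$ be the reflection in the perpendicular bisector of $v$ and $Sv$, and let $U:=P_CR$. This nonexpansive mapping fixes $p$ and interchanges $v$ and $Sv$. Take $u:=Sv$ and $x_1:=v$. For a small $\eta>0$, let
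$$(\alpha_n,\beta_n):=\begin{cases}(1/n,\,1/2)&n\text{ odd},\\(0,\,1-\eta2^{-n})&n\text{ even}.\end{cases}$$
Each odd step sends $v$ to $Sv$. Each even step sends $Sv$ to within $\eta2^{-n}\|S^2v-v\|$ of $v$. All steps are nonexpansive, so $\{x_n\}$ stays within $\eta\|S^2v-v\|$ of the sequence $v,Sv,v,Sv,\dots$. It therefore does not converge. □

For example, the linear mapping on $\ell^2$ given by $Se_k:=-(1-1/k)e_k$ satisfies (W). It fails (N), so it is not $r$-strongly quasi-nonexpansive for any $r$.

Next we show that (2) and the hypotheses of Theorem S on the mappings do not suffice for coin tosses. We use the familiar fact, also exploited in [16], that many small projections can turn a vector with almost no loss of norm.

**Example 9.** Let $C=\mathcal H=\mathbb C$, and let $Ux:=e^{i}x$. Let $S$ be the projection onto the sector $\{\rho e^{it}:\rho\ge0,\ 0\le t\le1\}$. Then $F=\{0\}$. Take $u:=e^{i}$ and $x_1:=1$.

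Since $\pi$ is irrational, there are positive integers $q_k$ such that $U^{q_k}$ is the rotation by $-\psi_k$, where $0<\psi_k\le2^{-k-1}$. Put
$$W_k:=(SU^{q_k})^{\lceil1/\psi_k\rceil}.$$
Each factor changes an argument $t\in[0,1]$ to $\max\{t-\psi_k,0\}$. It multiplies the modulus by a number in $[\cos\psi_k,1]$. Hence $W_k$ sends both $1$ and $e^i$ into the real interval $[1-\psi_k,1]$.

We arrange the coin tosses in cycles. The $k$th cycle begins with one step having $\alpha_n=1/k$ and $b_n=1/2$. This step sends $1$ to either $1$ or $e^i$. The cycle continues with one step for each letter of $W_k$, in the order of application. These steps have $\alpha_n=0$, with $b_n=0$ for a letter $S$ and $b_n=1-2^{-n-1}$ for a letter $U$. Condition (2) holds.

With probability at least $1/2$, every toss belonging to a letter $U$ equals $1$. On this event, the $k$th cycle is a nonexpansive mapping that moves $1$ by at most $\psi_k$. Therefore $|x_n-1|\le\sum_k\psi_k\le1/2$ at the end of every cycle. Thus $\{x_n\}$ does not converge to $P_Fu=0$, even in probability.

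In this example both $0$ and $1$ are cluster points of $\{b_n\}$. By (H4) and (H5), that must be so in every finite-dimensional counterexample with a strictly quasi-nonexpansive $S$.

For identically distributed coin tosses, the parameter conditions are exact.

**Proposition 10.** *Let $\{\beta_n\}$ be coin tosses with a common mean $b\in(0,1)$. Consider all $\mathcal H,C,S,U,u,x_1$ as in Theorem S.*

*(a) We have $\mathbb E\|x_n-P_Fu\|^2\to0$ for all these data if and only if $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.*

*(b) Let $\{\alpha_n\}$ be nonincreasing with $\sum_n\alpha_n=\infty$. Then $x_n\to P_Fu$ almost surely for each choice of the data if and only if $\alpha_n\log n\to0$.*

*Proof.* Sufficiency follows from case (H4), because $t_n\le n$. For necessity, take $C=\mathbb R$, $u=1$, and $x_1=0$.

(a) If $S=U=0$, then $x_{n+1}=\alpha_n\beta_n$, which forces $\alpha_n\to0$. If $S=U=\mathrm{Id}$, then $\mathbb E(1-x_{n+1})=\prod_{i\le n}(1-b\alpha_i)$, which forces $\sum_n\alpha_n=\infty$.

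(b) Let $S=0$ and $U=\mathrm{Id}$, so that $F=\{0\}$. Suppose that $\alpha_N\ge c/\log N$ for some $c>0$ and infinitely many $N$. For such a large $N$, put
$$l:=\Big\lfloor\frac{\log N}{2\log(1/b)}\Big\rfloor.$$
The interval $[N/2,N]$ contains at least $\lfloor N/(2l)\rfloor$ disjoint strings of $l$ indices. Independently, each string consists entirely of tosses equal to $1$ with probability $b^l\ge N^{-1/2}$. So, with probability tending to one, some string does. After that string the iterate is at least $1-(1-\alpha_N)^l$, which is bounded away from zero. Hence $\limsup_nx_n>0$ almost surely. □

### 2.3 The intermixed method for mixed variational inequalities

For $i=1,2$, suppose that

- $T_i:C\to C$ is nonexpansive;
- $A_i:C\to\mathcal H$ is $\mu_i$-inverse strongly monotone;
- $f_i:\mathcal H\to(-\infty,\infty]$ is convex and lower semicontinuous, with $C\cap\operatorname{dom}f_i\ne\varnothing$.

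Let $\mathrm{VI}(C,A_i,f_i)$ be the set of all $x\in C\cap\operatorname{dom}f_i$ such that
$$\langle A_ix,y-x\rangle+f_i(y)-f_i(x)\ge0\quad\text{for all }y\in C.$$
Assume that $\Omega_i:=\mathrm{Fix}(T_i)\cap\mathrm{VI}(C,A_i,f_i)\ne\varnothing$. For $c_i\in[0,1)$ and $\lambda_i\in(0,2\mu_i]$, put
$$S_i:=c_i\mathrm{Id}+(1-c_i)T_i,\qquad U_i:=\operatorname{prox}_{\lambda_i(f_i+\iota_C)}\circ(\mathrm{Id}-\lambda_iA_i),$$
where $\iota_C$ is the indicator function of $C$.

We use the following standard facts [17]. Both mappings are nonexpansive, $\mathrm{Fix}(S_i)=\mathrm{Fix}(T_i)$, and $\mathrm{Fix}(U_i)=\mathrm{VI}(C,A_i,f_i)$. The mapping $S_i$ is averaged if $c_i>0$, and $U_i$ is averaged if $\lambda_i<2\mu_i$. An averaged mapping with a fixed point is $r$-strongly quasi-nonexpansive for some $r>0$.

**Theorem 11.** *Let $g_i:\mathcal H\to\mathcal H$ be $k_i$-Lipschitzian, where $k_1k_2<1$. Let $\{\beta^1_n\}$ and $\{\beta^2_n\}$ be random weights for a common filtration. Suppose that $S_i$, $U_i$, $\{\alpha^i_n\}$, and $\{\beta^i_n\}$ satisfy (2) and one of (H1)–(H5), for each $i$. Given $x_1,y_1\in C$, define*
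$$\begin{aligned}x_{n+1}&:=(1-\beta^1_n)S_1x_n+\beta^1_nP_C\big(\alpha^1_ng_2(y_n)+(1-\alpha^1_n)U_1x_n\big),\\y_{n+1}&:=(1-\beta^2_n)S_2y_n+\beta^2_nP_C\big(\alpha^2_ng_1(x_n)+(1-\alpha^2_n)U_2y_n\big).\end{aligned}$$
*Then $(x_n,y_n)$ converges in mean square to the unique pair $(x^*,y^*)$ with*
$$x^*=P_{\Omega_1}g_2(y^*),\qquad y^*=P_{\Omega_2}g_1(x^*).$$
*If (3) holds for both $i$, the convergence is also almost sure.*

*Proof.* The pair exists and is unique because $P_{\Omega_1}g_2P_{\Omega_2}g_1$ is a contraction. Since $k_1k_2<1$, there are $R_1\ge\|x_1-x^*\|$ and $R_2\ge\|y_1-y^*\|$ such that
$$k_2R_2+\|g_2(y^*)-x^*\|\le R_1,\qquad k_1R_1+\|g_1(x^*)-y^*\|\le R_2.$$
Induction gives $\|x_n-x^*\|\le R_1$ and $\|y_n-y^*\|\le R_2$.

Let $\Lambda_1:=\limsup_n\mathbb E\|x_n-x^*\|$ and $\Lambda_2:=\limsup_n\mathbb E\|y_n-y^*\|$. Corollary 7(a), applied to each component, gives $\Lambda_1\le k_2\Lambda_2$ and $\Lambda_2\le k_1\Lambda_1$. Hence $\Lambda_1=\Lambda_2=0$, and boundedness gives convergence in mean square. Under (3), the same argument applies without expectations. □

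If $c_i>0$ and $\lambda_i<2\mu_i$, then (H2) holds, so any random weights satisfying (2) may be used. For deterministic weights, either one of these two inequalities suffices, by (H1).

We have used the proximal mapping because the epigraphical lifting of [1] can change the limit. Let $C=[0,1]$, $T_i=\mathrm{Id}$, $A_i\equiv-1$, $f_i(x)=x+\iota_C(x)$, and $g_i\equiv1$. Take the Lipschitz constant in [1, Proposition 10] to be $1/2$. Each lifted solution set is $\{(x,x):0\le x\le1\}$. All four coordinates of the limit in [1, Theorem 11] then solve $x=(1+x/2)/2$, so they equal $2/3$, whereas $x^*=y^*=1$. Thus the identification of the limit in the last sentence of [1] fails in this example. The lifted theorem itself is unaffected, and it is contained in Corollary 7(b).

*Remark 12.* Our results extend those of [1] as follows.

1. For deterministic weights, $r$-strong quasi-nonexpansiveness of $S$ is replaced by condition (W) for either mapping. Proposition 8 shows that this is optimal for linear or finite-dimensional $S$ when $U$ is arbitrary.

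2. Under any of (H2)–(H5), each step need evaluate only one mapping. For instance, take $\alpha_n=1/n$ and coin tosses with $b_n=1-n^{-1}\log(n+1)$. Then (2), (3), and (H3) hold for all mappings in Theorem S. The iteration converges almost surely, although the expected number of evaluations of $S$ in $n$ steps is only $O(\log^2n)$. With $\alpha_n=b_n=1/\sqrt{n+1}$, the same conclusion holds with $O(\sqrt n)$ expected evaluations of $U$.

3. Example 9 shows that the additional assumptions on random weights cannot simply be omitted, and Proposition 10 shows that the logarithm in (3) is sharp. We do not claim that (H1)–(H5) cover every convergent case. In particular, we have not decided whether (2) suffices for coin tosses with $b_n\to0$ for all mappings in Theorem S when $\mathcal H$ is infinite-dimensional.
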